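# A SHORT PROOF OF CONTRACTIVITY, IN A CORRECTED NORM, FOR BDF-BASED PSEUDO-TRANSIENT ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu and Liao state that their $p$-step BDF-based iteration for gradient flows is a Euclidean contraction near a nondegenerate minimizer. This is false for every $p\ge2$. What their spectral argument supports is contraction in some other norm, for step sizes above a threshold. Assuming that the Hessian is Lipschitz near the minimizer, we prove that statement, with the same threshold, by subtracting two equations and applying the triangle inequality. The norm is an explicit weighted maximum norm. For $p=1$ the same estimate proves the original statement for all step sizes. A separate and longer argument removes the threshold for $p\le6$, with one neighborhood for all step sizes and a norm that depends on the step size. For $p=4,5,6$ this dependence is unavoidable.

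**AMS subject classifications.** 65L06, 65L20, 65H10, 65K05

**Key words.** gradient flows, contractive methods, backward differentiation formulas, pseudo-transient continuation, weighted norms

## 1. Introduction.

A gradient flow

$$\frac{d\mathbf x}{dt}=-\nabla f(\mathbf x),\qquad f:\mathbb R^n\to\mathbb R, \tag{1.1}$$

draws nearby trajectories together around a nondegenerate minimizer. A discretization with the same property forgets its earlier errors, so it can locate the minimizer without tracking the flow accurately. With this in mind, Chu and Liao [1] apply a single Newton correction to each step of the $p$-step backward differentiation formula (BDF), $1\le p\le6$.

Write $g=\nabla f$ and $H=\nabla^2f$. Let $\alpha_0,\dots,\alpha_{p-1}$ and $\beta>0$ be the BDF coefficients, so that $\sum_j\alpha_j=1$. For a step size $\epsilon>0$, put $\tau=\epsilon\beta$. The method acts on a history $Y=(\mathbf y_0,\dots,\mathbf y_{p-1})\in\mathbb R^{pn}$, newest point first, by

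$$\psi(Y;\epsilon)=(\mathbf u,\mathbf y_0,\dots,\mathbf y_{p-2}),$$

where the new point $\mathbf u$ solves

$$\big(I+\tau H(\mathbf y_0)\big)(\mathbf u-\mathbf y_0)=\sum_{j=0}^{p-1}\alpha_j(\mathbf y_j-\mathbf y_0)-\tau g(\mathbf y_0). \tag{1.2}$$

This is the map (3.5) of [1]. We use $|\cdot|$ for the Euclidean norm on $\mathbb R^n$ and its operator norm, and $\|\cdot\|_2$ for the Euclidean and operator norms on histories. Our standing assumption is the following.

**(A)** *At the point $\mathbf x^*$ we have $g(\mathbf x^*)=0$, the matrix $H(\mathbf x^*)$ has smallest eigenvalue $\mu>0$, and $H$ is Lipschitz near $\mathbf x^*$.*

The last condition holds for $f\in C^3$. Smoothness is left implicit in the theorem of [1], and third derivatives are used in [1, (2.17)]. We set $a=\sum_j|\alpha_j|$ and write $X^*=(\mathbf x^*,\dots,\mathbf x^*)$, which is a fixed point of $\psi$.

### 1.1. The contractivity theorem.

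The main result of [1], Theorem 3.1 there, asserts that $\mathbf x^*$ has a neighborhood $\mathcal B$ such that

$$\|\psi(Y;\epsilon)-\psi(Z;\epsilon)\|_2\le\nu\,\|Y-Z\|_2,\qquad Y,Z\in\mathcal B^p, \tag{1.3}$$

with some $\nu<1$ that may depend on the step. The proof computes the Jacobian at $X^*$, passes to a matrix polynomial, splits it into scalar polynomials, and applies Rouché's theorem. It concludes that the spectral radius is less than one provided that

$$a<1+\epsilon\beta\mu. \tag{1.4}$$

A bound on the spectral radius does not give (1.3). In fact **(1.3) is false for every $p\ge2$** (Example 1), so the theorem cannot be proved as printed. The argument of [1] can be completed by constructing a norm adapted to the Jacobian and extending the bound to a neighborhood by continuity. This yields a contraction in an unspecified norm, for each fixed step size satisfying (1.4).

### 1.2. Goals and earlier work.

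We have two goals, both under assumption (A).

*A simpler proof.* Theorem 3.1 below gives the contraction for every step size satisfying (1.4). Its proof uses no Jacobian, characteristic polynomial, or complex analysis. The norm and rate are explicit, and the same norm and neighborhood serve all larger step sizes. For $p=1$ the proof also gives (1.3) itself for every $\epsilon>0$.

*The full range of step sizes.* The printed theorem does not mention (1.4), although its proof needs it. Theorem 4.1 covers all $\epsilon>0$ and $p\le6$ with a single neighborhood. It changes (1.3) only by replacing the Euclidean norm with a norm depending on $\epsilon$. This extension does use eigenvalues, and the short proof is independent of it.

The closest earlier argument that we know is that of Huang and Sun [5, Theorem 5.4]. For exactly solved multistep proximal iterations on a strongly convex function, they bound the distance to the minimizer by the triangle inequality and obtain the ratio $a/(1+\tau\mu)$. They also observe that a companion iteration matrix has Euclidean norm at least one [5, Section 4.2]. What we add is an estimate between two arbitrary histories for the Newton-corrected map (1.2), uniform in the step size.

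The remaining tools are classical. Converting a maximum-type Lipschitz bound for a $p$-term recurrence into geometric decay, by taking a $p$th root, is the device of Ćirić and Prešić [2]. Our remainder estimate is of the kind used for Newton's method [8] and for one-step pseudo-transient continuation [6]. Measuring a multistep history in a special norm is familiar from Dahlquist's $G$-stability [4, Section V.6].

Section 2 determines what form a correct theorem can take. Section 3 contains the short proof and its consequences. Section 4 treats arbitrary step sizes, using a lemma proved in the appendix.

## 2. Contractivity.

Three examples explain the form of our statements.

**Example 1.** Let $p\ge2$, and let $f$ and $\epsilon$ be arbitrary. Take $Z=X^*$ and $Y=X^*+(\mathbf d,0,\dots,0)$ with $\mathbf d\ne0$ as small as we please. The second block of $\psi(Y;\epsilon)-\psi(Z;\epsilon)$ is $\mathbf d$. Hence

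$$\|\psi(Y;\epsilon)-\psi(Z;\epsilon)\|_2\ge|\mathbf d|=\|Y-Z\|_2,$$

and (1.3) fails in every neighborhood.

**Example 2.** For $p=4,5,6$, no single norm works for all step sizes. Take $n=1$ and $f(x)=x^2/2$. Then $\psi(Y;\epsilon)=S(\theta)Y$, where $\theta=1/(1+\tau)$ and

$$S(\theta)=\begin{bmatrix}\theta\alpha_0&\cdots&\theta\alpha_{p-2}&\theta\alpha_{p-1}\\1&&&0\\&\ddots&&\vdots\\&&1&0\end{bmatrix}. \tag{2.1}$$

If one norm made all these maps nonexpansive near $0$, then by linearity and continuity $S(0)$ and $S(1)$ would be nonexpansive too. Put $\alpha_j=0$ for $j\ge p$. If $\lambda\neq0$ is a root of

$$\lambda^3-\alpha_1\lambda^2-\alpha_3\lambda-\alpha_5,$$

then $(1,0,\lambda^{-1},0,\dots)\in\mathbb R^p$ is an eigenvector of $S(1)S(0)$ with eigenvalue $\lambda$. For $p=4,5,6$ the triple $(\alpha_1,\alpha_3,\alpha_5)$ is

$$-\tfrac1{25}(36,3,0),\qquad-\tfrac1{137}(300,75,0),\qquad-\tfrac1{147}(450,225,10).$$

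At $\lambda=-1$ the cubic takes the positive values $8/25$, $88/137$, $88/147$. It therefore has a root below $-1$, a contradiction. Testing products in this way is standard for variable-step methods; see [3].

**Example 3.** Mere continuity of $H$ is not enough. Let $n=1$ and $f'(0)=0$, with $f''$ positive, continuous, and nowhere differentiable. For $Y=(y,\dots,y)$, equation (1.2) gives

$$y-u=\frac{\tau f'(y)}{1+\tau f''(y)}.$$

If $\psi$ were Lipschitz near $X^*$ in any norm, solving for $f''$ would show that $f''$ is locally Lipschitz at all small $y\ne0$. It would then be differentiable somewhere.

The obstruction in Example 1 is that old points are copied without change. The remedy is to discount each point by its age. For $0<\nu<1$, define

$$\|Y\|_\nu:=\max_{0\le j<p}\nu^j|\mathbf y_j|. \tag{2.2}$$

A copied point now loses exactly a factor $\nu$, so only the new point has to be estimated.

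## 3. BDF-based methods with large steps.

In this section the coefficients need only satisfy $\sum_j\alpha_j=1$ and $\beta>0$. Observe that $\epsilon_{\min}$ satisfies (1.4) if and only if it satisfies (3.1) below for some $\nu\in(0,1)$.

THEOREM 3.1. *Assume* (A). *Let $\epsilon_{\min}>0$ and $0<\nu<1$ satisfy*

$$a<\nu^p(1+\epsilon_{\min}\beta\mu). \tag{3.1}$$

*Then there is a closed ball $\mathcal B$ centered at $\mathbf x^*$ such that*

$$\|\psi(Y;\epsilon)-\psi(Z;\epsilon)\|_\nu\le\nu\,\|Y-Z\|_\nu \tag{3.2}$$

*for all $Y,Z\in\mathcal B^p$ and all $\epsilon\ge\epsilon_{\min}$.*

*Proof.* Fix a closed ball about $\mathbf x^*$, of radius $r_0$, on which $H$ has Lipschitz constant $L$ and $|H|\le M$, with $Lr_0\le\mu/2$. Let $\mathcal B$ have radius $r\le r_0$, and put $m=\mu-Lr\ge\mu/2$. On $\mathcal B$ we have $H\succeq mI$, so

$$|(I+\tau H)^{-1}|\le\frac1{1+\tau m}\le\min\Big\{1,\frac2{\tau\mu}\Big\}. \tag{3.3}$$

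Let $\mathbf u$ and $\mathbf v$ be the new points produced from $Y$ and $Z$, and let $\mathbf d_j=\mathbf y_j-\mathbf z_j$. Subtracting the two equations (1.2) gives

$$\big(I+\tau H(\mathbf y_0)\big)(\mathbf u-\mathbf v)=\sum_j\alpha_j\mathbf d_j+\tau\mathbf e, \tag{3.4}$$

where

$$\mathbf e=\big[H(\mathbf y_0)\mathbf d_0-g(\mathbf y_0)+g(\mathbf z_0)\big]+\big[H(\mathbf y_0)-H(\mathbf z_0)\big](\mathbf z_0-\mathbf v).$$

The first bracket is a Taylor remainder, of length at most $L|\mathbf d_0|^2/2\le Lr|\mathbf d_0|$. Since $|g(\mathbf z_0)|\le Mr$, equations (1.2) and (3.3) give $|\mathbf z_0-\mathbf v|\le2ar+2Mr/\mu$. Thus $|\mathbf e|\le Cr|\mathbf d_0|$ with $C=L(1+2a+2M/\mu)$. For every $\epsilon>0$ we obtain

$$|\mathbf u-\mathbf v|\le\frac{a+\tau Cr}{1+\tau m}\,\max_j|\mathbf d_j|. \tag{3.5}$$

For $\epsilon\ge\epsilon_{\min}$ the fraction is at most $a/(1+\epsilon_{\min}\beta m)+2Cr/\mu$. By (3.1), this is at most $\nu^p$ once $r$ is small. Then

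$$|\mathbf u-\mathbf v|\le\nu^p\max_j|\mathbf d_j|\le\nu\,\|Y-Z\|_\nu. \tag{3.6}$$

For $0\le j\le p-2$, block $j+1$ of $\psi(Y;\epsilon)-\psi(Z;\epsilon)$ is $\mathbf d_j$. Its weighted length is $\nu^{j+1}|\mathbf d_j|\le\nu\|Y-Z\|_\nu$. This proves (3.2). □

A local Lipschitz constant bounds the spectral radius of the Jacobian. Under (1.4), that radius at $X^*$ is therefore at most $\big(a/(1+\epsilon\beta\mu)\big)^{1/p}<1$, which recovers the conclusion of the Rouché argument in [1]. The same estimates give two statements in the Euclidean norm.

COROLLARY 3.2. *Assume* (A).

1. *If $p=1$, then* (1.3) *holds on one ball for all $\epsilon>0$, with $\nu<1$ depending on $\epsilon$.*
2. *In the setting of Theorem* 3.1, *let $Y_k$ and $Z_k$ be two orbits that start in $\mathcal B^p$ and use the same step sizes $\epsilon_k\ge\epsilon_{\min}$. Then they remain in $\mathcal B^p$, and*

$$\|Y_{k+p}-Z_{k+p}\|_2\le\sqrt p\,\nu^p\,\|Y_k-Z_k\|_2.$$

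*Proof.* If $p=1$, then $a=1$. Choose $r$ with $Cr<m$. The fraction in (3.5) is then less than one for every $\tau>0$.

For the second part, the first inequality in (3.6) with $Z=X^*$ shows that $\mathcal B^p$ is invariant. The same inequality shows that $\max_j|\mathbf d_j|$ never increases along the two orbits. Hence each of the next $p$ new differences is at most $\nu^p\|Y_k-Z_k\|_2$ in length. These are the $p$ blocks of $Y_{k+p}-Z_{k+p}$. □

If $\sqrt p\,a<1+\epsilon_{\min}\beta\mu$, we can choose $\nu$ with $\sqrt p\,\nu^p<1$. The Euclidean contraction claimed in [1] then holds over $p$ steps. It cannot hold over fewer, because the block $\mathbf d$ in Example 1 survives $p-1$ shifts.

Identity (3.4) also explains the transition to fast convergence under the switched evolution relaxation rule used in [1].

COROLLARY 3.3. *Assume* (A), *and choose step sizes by $\epsilon_k|g(\mathbf x_k)|=c$ for a constant $c>0$. If the $p$ starting points are close enough to $\mathbf x^*$, then the iterates $\mathbf x_k$ either reach $\mathbf x^*$ or converge to it superlinearly.*

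*Proof.* Put $\rho_k=\max_{0\le j<p}|\mathbf x_{k-j}-\mathbf x^*|$, and suppose that $\rho_k\le r_0$ and $\mathbf x_k\ne\mathbf x^*$. The rule gives $1/\tau_k\le M|\mathbf x_k-\mathbf x^*|/(\beta c)$. Apply (3.3) and (3.4) with $Z=X^*$ and $r=\rho_k$ to get

$$|\mathbf x_{k+1}-\mathbf x^*|\le\frac2\mu\Big(\frac{aM}{\beta c}+C\Big)\rho_k\,|\mathbf x_k-\mathbf x^*|.$$

If the initial radius is small, then by induction $\rho_k$ does not increase and the error at least halves at every step. So $\rho_k\to0$, and the ratio of successive errors tends to zero. □

## 4. BDF-based methods with arbitrary steps.

Below the threshold (1.4) we use the actual BDF coefficients, which are defined by

$$1-\sum_{j=0}^{p-1}\alpha_jz^{j+1}=\beta\,\delta(z),\qquad\delta(z):=\sum_{j=1}^p\frac{(1-z)^j}{j}. \tag{4.1}$$

They enter only through the following bound on the matrices (2.1), proved as Lemma 6.1. For $p\le6$ there is a constant $K$ such that

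$$\sum_{k\ge0}\|S(\theta)^k\|_2\le\frac K{1-\theta},\qquad0\le\theta<1. \tag{4.2}$$

THEOREM 4.1. *Assume* (A), *and use the BDF coefficients with $1\le p\le6$. There is a closed ball $\mathcal B$ centered at $\mathbf x^*$, independent of $\epsilon$, with the following property. For every $\epsilon>0$ there are a norm $N_\epsilon$ on $\mathbb R^{pn}$ and a number $\nu_\epsilon<1$ such that*

$$N_\epsilon\big(\psi(Y;\epsilon)-\psi(Z;\epsilon)\big)\le\nu_\epsilon\,N_\epsilon(Y-Z),\qquad Y,Z\in\mathcal B^p.$$

*Proof.* Keep the notation of the proof of Theorem 3.1, and put $D=Y-Z$ and $H_*=H(\mathbf x^*)$. By (3.5), $|\mathbf u-\mathbf v|\le(a+2Cr_0/\mu)\|D\|_2$. We may therefore replace $H(\mathbf y_0)$ by $H_*$ on the left of (3.4), if we replace $\mathbf e$ by

$$\mathbf e'=\mathbf e+\big(H_*-H(\mathbf y_0)\big)(\mathbf u-\mathbf v),\qquad|\mathbf e'|\le C'r\|D\|_2.$$

Here $C'$ is independent of $r$ and $\epsilon$. With $R=(I+\tau H_*)^{-1}$, it follows that

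$$\psi(Y;\epsilon)-\psi(Z;\epsilon)=AD+E,\qquad\|E\|_2\le\frac{\tau\,C'r}{1+\tau\mu}\|D\|_2, \tag{4.3}$$

where $E=(\tau R\mathbf e',0,\dots,0)$ and $A$ is the block companion matrix with first block row $(\alpha_0R,\dots,\alpha_{p-1}R)$.

Let $\mu_1,\dots,\mu_n\ge\mu$ be the eigenvalues of $H_*$. Diagonalizing $H_*$ shows that $A$ is orthogonally similar to the direct sum of the matrices $S(\theta_i)$, with $\theta_i=1/(1+\tau\mu_i)$. Since $1-\theta_i\ge\tau\mu/(1+\tau\mu)$, the bound (4.2) yields

$$\Gamma:=\sum_{k\ge0}\|A^k\|_2\le nK\,\frac{1+\tau\mu}{\tau\mu}. \tag{4.4}$$

We use the standard adapted norm $N_\epsilon(X)=\sum_{k\ge0}\|A^kX\|_2$. It satisfies

$$N_\epsilon(X)\le\Gamma\|X\|_2,\qquad N_\epsilon(AX)=N_\epsilon(X)-\|X\|_2.$$

The step size cancels in the product of (4.3) and (4.4), leaving $N_\epsilon(E)\le(nKC'r/\mu)\|D\|_2$. Choose $r\le r_0$, independently of $\epsilon$, so that $nKC'r/\mu\le1/2$. Then

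$$N_\epsilon(AD+E)\le N_\epsilon(D)-\tfrac12\|D\|_2\le\Big(1-\frac1{2\Gamma}\Big)N_\epsilon(D).\qquad\square$$

Because the norm changes with $\epsilon$, Theorem 4.1 does not assert convergence for arbitrary sequences of step sizes. Such an assertion would be false for $p=4,5,6$. By continuity, the product in Example 2 keeps an eigenvalue outside the unit disk when very large and very small steps alternate.

## 5. Conclusion.

For $p\ge2$, the contractivity theorem of [1] requires a different norm. When the Hessian is Lipschitz near the minimizer and the step size satisfies (1.4), a norm that discounts each point by its age suffices, and the proof reduces to the identity (3.4). For $p\le6$, the same identity and the stability of the BDF give contraction at every step size, on one neighborhood, in a norm adapted to that step size.

## 6. Appendix.

The first half of the next proof is the classical boundary locus argument for the stability of the BDF on the negative real axis [4, Sections V.1 and V.2]. We include it so that Theorem 4.1 is self-contained. Li, Quan, and Yang [7, Section 3] study the powers of the same matrices for $p\le5$, with the step size bounded away from zero.

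LEMMA 6.1. *For the BDF coefficients with $1\le p\le6$, there is a constant $K$ for which* (4.2) *holds.*

*Proof.* Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $S=S(\theta)$. By (4.1),

$$\prod_i(1-\lambda_iz)=\det(I-zS)=1-\theta+\theta\beta\,\delta(z). \tag{6.1}$$

*Location of the eigenvalues.* For $|z|=1$, put $w=1-z$ and $\sigma=|w|^2=w+\bar w\in[0,4]$. Then $w^2=\sigma(w-1)$. Hence $\operatorname{Im}w^j=t_j\operatorname{Im}w$, where $t_0=0$, $t_1=1$, and $t_{j+1}=\sigma(t_j-t_{j-1})$. Thus $\operatorname{Im}\delta(z)=P_p\operatorname{Im}w$ with $P_p=\sum_{j=1}^pt_j/j$. The recurrence gives

$$\begin{aligned}
P_1&=1,\qquad2P_2=2+\sigma,\qquad6P_3=6+\sigma+2\sigma^2,\\
12P_4&=12+\sigma+2\sigma^3+\sigma(\sigma-1)^2,\\
60P_5&=24+(4-\sigma)(9+4\sigma)+3\sigma(4\sigma+1)(\sigma-1)^2,\\
60P_6&=2\sigma+7\sigma^2+(\sigma-2)^2(15+17\sigma+12\sigma^2+10\sigma^3).
\end{aligned}$$

All six are positive on $[0,4]$. So on the unit circle $\delta$ is real only at $z=\pm1$, where $\delta(1)=0$ and $\delta(-1)>0$. For $0\le\theta\le1$, the polynomial (6.1) therefore vanishes on the circle only when $\theta=1$ and $z=1$. This zero is simple because $\delta'(1)=-1$.

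The matrix $S(0)$ is nilpotent, and eigenvalues vary continuously. Consequently all $|\lambda_i|<1$ for $0\le\theta<1$. At $\theta=1$ there is a simple eigenvalue $1$, and the others lie in the open unit disk.

*Summation of the powers.* The function

$$Q(\theta)=\prod_i\frac{|1-\lambda_i|}{1-|\lambda_i|}$$

is continuous on $[0,1)$. As $\theta\to1$, exactly one eigenvalue approaches $1$. Since $S$ is real, this eigenvalue is eventually real and positive, and its factor in $Q$ equals one. The other eigenvalues stay away from the unit circle. Hence $Q\le K_1$ on $[0,1)$ for some constant $K_1$. Setting $z=1$ in (6.1) gives $\prod_i|1-\lambda_i|=1-\theta$, so

$$\prod_i(1-|\lambda_i|)^{-1}\le\frac{K_1}{1-\theta}.$$

Finally, for $|z|$ small, Cramer's rule gives

$$\sum_{k\ge0}S^kz^k=\operatorname{adj}(I-zS)\prod_i(1-\lambda_iz)^{-1}.$$

The adjugate is a polynomial in $z$. The norms of its coefficients have sum at most some $K_2$, uniformly for $0\le\theta\le1$. Expanding each remaining factor in a geometric series and comparing coefficients, we obtain

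$$\sum_{k\ge0}\|S^k\|_2\le K_2\prod_i(1-|\lambda_i|)^{-1}\le\frac{K_1K_2}{1-\theta}.\qquad\square$$
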